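\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bA}{\mathbb A}
\newcommand{\bG}{\mathbb G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\fa}{\mathfrak a}
\newcommand{\eps}{\varepsilon}
\newcommand{\eff}{\varepsilon^{\mathrm{eff}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\im}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

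\title{Attainable permittivities of deformed\\ optical microscale inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which effective permittivities can be produced by deforming the
conducting sheet of a periodic plasmonic crystal. The setting is the
homogenized cell problem in two or three dimensions, with uniform isotropic
materials and an arbitrary smooth closed reference sheet inside the cell. No
bound is placed on curvature or feature size. We show that the closure of the
attainable frequency responses consists of all positive matrix-valued
superpositions of Lorentz resonances. If the area of sheet per unit volume is
bounded and the cell size is free, one explicit sum rule is the only further
constraint. For a lossy Drude sheet in a lossless host of permittivity $\eps$,
a symmetric tensor $E$ is attained exactly at the frequency $\omega$ if and
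only if $\Im E>0$ and $\Re E+\omega\tau\Im E>\eps I$, where $\tau$ is the
relaxation time. Targets at finitely many frequencies are attained exactly
whenever two Pick matrices are positive definite. For such targets and free
cell size, we compute the infimum of the required area. The main tool is an
exact synthesis of rational matrix responses by sequential laminates.
\end{abstract}

\section{Introduction}

A plasmonic crystal is a periodic arrangement of conducting sheets, such as
graphene, in a dielectric host. Its effective permittivity depends strongly
on the shape of the sheets, and it can be brought close to zero \cite{MMKLM}.
Bezbaruah, Maier and Wollner \cite{BMW} turned this dependence into a design
method: they deform a reference sheet until the effective tensor is close to
a given target. Their computations leave a residual misfit, and they remark
that arbitrary targets appear to be out of reach \cite[\S4.2]{BMW}. As the
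next goal they name the matching of a target over a frequency band
\cite[\S5]{BMW}.

Behind both points lies a question that a descent method cannot decide:
which responses can be produced by shape alone, and how much sheet do they
require? The objectives of this paper are to
\begin{itemize}
\item characterize the closure of the set of frequency responses of all
  deformations of one reference sheet, both in a fixed cell with free area
  and in a cell of free size with bounded area per unit volume;
\item identify the tensors that are attained with zero misfit at one
  frequency, and give a corresponding test for finitely many frequencies;
\item reduce the computation of the best broadband misfit to a convex
  problem.
\end{itemize}

\subsection{Microscopic model and admissible deformations}

Let $d\in\{2,3\}$, let $Y=[0,1]^d$ be the periodic unit cell, and put
$Y^\circ=(0,1)^d$. Throughout, the \emph{reference sheet}
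$\hat\Sigma\subset Y^\circ$ is a nonempty, compact, smooth, embedded
hypersurface without boundary, for instance a circle or a sphere. Let $\cD$
be the group of smooth diffeomorphisms of $Y$ that equal the identity near
$\partial Y$, with the $C^\infty$ topology. A sheet is \emph{admissible} if it
has the form $\Sigma=\Phi(\hat\Sigma)$ with $\Phi\in\cD$. The control variable
of \cite{BMW} is $\Phi-\mathrm{id}$. We write $|\Sigma|$ for the area (the
length if $d=2$), $\mathrm do$ for the surface measure, $P=I-\nu\nu^T$ for the
tangential projection, and $\nabla_t$ for the tangential gradient.

The host has a constant scalar permittivity $\eps$ and the sheet has a
constant scalar surface conductivity $\sigma(\omega)$. We assume that
\[
  z:=\frac{\im\sigma(\omega)}{\omega\eps}\in\Omega:=\C\setminus(-\infty,0].
\]
Let $H$ be the space of functions in $H^1_{\rm per}(Y)$ whose trace lies in
$H^1(\Sigma)$. The correctors $\chi_j\in H$ solve
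\begin{equation}\label{eq:cell}
  \int_Y\nabla\chi_j\cdot\nabla\bar\varphi\dd y
  +z\int_\Sigma(Pe_j+\nabla_t\chi_j)\cdot\nabla_t\bar\varphi\dd o=0
  \qquad\text{for all }\varphi\in H,
\end{equation}
and the effective permittivity \cite{AS,MMM,BMW} is
\begin{equation}\label{eq:eff}
  \eff(\omega)=\eps K_\Sigma(z),\qquad
  K_\Sigma(z)_{ij}=\delta_{ij}
  +z\int_\Sigma(Pe_j+\nabla_t\chi_j)\cdot e_i\dd o .
\end{equation}
We call the function $K_\Sigma$ the \emph{response} of $\Sigma$. Enlarging
cell and sheet by a factor $L\ge1$, with the same materials, gives the
response
\[
  K_{\Sigma,L}(z)=K_\Sigma(z/L)
\]
and the area per unit volume $|\Sigma|/L$. By the \emph{Drude setting} we
mean
\begin{equation}\label{eq:drude}
  \sigma(\omega)=\frac{\im\omega_p}{\omega+\im/\tau},\qquad
  \frac1z=-\frac{\eps}{\omega_p}\Big(\omega^2+\frac{\im\omega}\tau\Big),
  \qquad \eps,\omega_p,\tau,\omega\in(0,\infty).
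\end{equation}

\subsection{Main results}

Matrix inequalities are meant in the sense of quadratic forms. Let $\cK$ be
the set of functions
\begin{equation}\label{eq:class}
  K(z)=I+M_\infty+\int_{[0,\infty)}\frac{z}{1+\lambda z}\dd M(\lambda),
  \qquad z\in\Omega .
\end{equation}
Here $M_\infty\ge0$ is a real symmetric $d\times d$ matrix, and $M$ is a
measure with real symmetric positive semidefinite values such that
$\int(1+\lambda)^{-1}\dd M$ is finite. In the Drude setting the integrand is
the Lorentzian $(\omega_p/\eps)/(\omega_0^2-\omega^2-\im\omega/\tau)$ with
$\omega_0^2=\lambda\omega_p/\eps$. The term $M_\infty$ represents a resonance
at infinite frequency. We fix a metric $\dist$ on $\cK$ for locally uniform
convergence in $\Omega$. In the Drude setting, this convergence implies
uniform convergence on every band $[\omega_1,\omega_2]\subset(0,\infty)$.

For a real matrix $N\ge0$ and for $K\in\cK$ define
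\[
  |N|_*=\max\Big\{\frac{\tr N}{d-1},\ \lambda_{\max}(N)\Big\},\qquad
  \fa(K)=\begin{cases}
    \big|M([0,\infty))\big|_*&\text{if $M_\infty=0$ and $M$ is finite},\\
    \infty&\text{otherwise}.
  \end{cases}
\]

\begin{theorem}[Frequency responses]\label{thm:closure}
For every reference sheet $\hat\Sigma$ the following hold.
\begin{enumerate}
\item[(a)] The closure of $\{K_\Sigma:\Sigma\text{ admissible}\}$ is $\cK$.
\item[(b)] For $0<S<\infty$, the closure of
  $\{K_{\Sigma,L}:\Sigma\text{ admissible},\ L\ge1,\ |\Sigma|/L\le S\}$ is
  \[
    \cK_S:=\{K\in\cK:\fa(K)\le S\}.
  \]
\end{enumerate}
\end{theorem}

Thus the positions, strengths and polarizations of the resonances can be
chosen independently, and $\fa(K)$ is their price in area. Neither closure
depends on the topology of $\hat\Sigma$. At one frequency no closure is
needed.

\begin{theorem}[One frequency]\label{thm:one}
In the Drude setting, fix $\omega$. A matrix $E=E'+\im E''$, with $E',E''$
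real, is the effective permittivity \eqref{eq:eff} of an admissible sheet if
and only if $E$ is symmetric and
\begin{equation}\label{eq:cone}
  E''>0,\qquad E'+\omega\tau E''>\eps I .
\end{equation}
In that case, the infimum of $|\Sigma|/L$ over all admissible $\Sigma$ and
$L\ge1$ with $\eps K_{\Sigma,L}(z)=E$ is
\begin{equation}\label{eq:price}
  \frac{\omega}{\omega_p\tau}\,
  \Big|E''+(E'-\eps I)(E'')^{-1}(E'-\eps I)\Big|_* .
\end{equation}
\end{theorem}

Next let $z_1,\dots,z_m$ be distinct points with $\Im z_j>0$. Distinct
frequencies in the Drude setting give such points. Put $s_j=1/z_j$. For
complex symmetric $d\times d$ matrices $W_1,\dots,W_m$, define the Hermitian
block matrices $\Pi,\Pi'$ and the block column $V$ by
\begin{equation}\label{eq:pick}
  \Pi_{jk}=\frac{W_k-\overline W_j}{\bar s_j-s_k},\qquad
  \Pi'_{jk}=\frac{\bar s_j\overline W_j-s_kW_k}{\bar s_j-s_k},\qquad
  V_j=\overline W_j .
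\end{equation}
We say that $(\Sigma,L)$ \emph{attains} $W=(W_1,\dots,W_m)$ if $\Sigma$ is
admissible, $L\ge1$, and $K_{\Sigma,L}(z_j)=I+W_j$ for all $j$.

\begin{theorem}[Several frequencies]\label{thm:several}
If $W$ is attained, then $\Pi\ge0$ and $\Pi'\ge0$. If $\Pi>0$ and $\Pi'>0$,
then $W$ is attained with $L=1$, and
\[
  \inf\big\{|\Sigma|/L:\ (\Sigma,L)\text{ attains }W\big\}
  =\big|\Re(V^*\Pi^{-1}V)\big|_* ,
\]
where the real part is taken entrywise.
\end{theorem}

\subsection{Past works}

The homogenization result \eqref{eq:eff} is due to \cite{AS,MMM}. The work
closest to ours is that of Li, Lipton and Maier \cite{LLM}, who expand
$\eff$ in the eigenfunctions of a geometric eigenvalue problem. The
inclusion $K_\Sigma\in\cK$ and the sum rule are essentially contained in their
expansion. Our contribution is the converse. For two-phase conductors with a
highly conducting interface, bounds at real parameter values were obtained by
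Torquato and Rintoul \cite{TR} and by Lipton \cite{Lip}.

Stieltjes representations for two-phase composites go back to Bergman,
Milton, and Golden and Papanicolaou; see \cite[Ch.~18]{MiltonBook}. In the
plane, Milton \cite{Milton86} proved that laminates generate all conductivity
functions of two isotropic phases. His proof removes one layer at a time and
thereby lowers the degree of a rational function; see also \cite{CM,MP}. We
take this idea from him. The analogous characterization for isotropic
two-phase composites in space is listed as open in the recent survey
\cite[Problems 3 and 4]{Bogdan}, which also reports that laminates do not
suffice there. We do not address that problem. For sheets the local density
is a continuous parameter, and Theorem~\ref{thm:laminate} uses this freedom
to find a removable layer in either dimension without wasting area.

At one frequency, in the limit of small loss, every real symmetric
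permittivity can be approximated by metamaterials with metallic fibers
\cite{BB,Milton10}. The closure of the diffusion functionals in three
dimensions was identified in \cite{CS}. These results involve neither an area
constraint nor a prescribed sheet. The matrices \eqref{eq:pick} are classical
in Stieltjes interpolation \cite{KN}, and the interpolant in
Section~\ref{sec:exact} is a Loewner realization as in \cite{MA}.

\subsection{Paper organization}

Section~\ref{sec:problem} collects the background and proves the necessary
conditions. Section~\ref{sec:realization} contains the laminate synthesis and
the proof of Theorem~\ref{thm:closure}. In Section~\ref{sec:exact} we prove
Theorems~\ref{thm:one} and~\ref{thm:several} and apply the results to shape
optimization. Section~\ref{sec:conclusion} concludes. Two approximation
results are proved in Appendices~\ref{app:cubes} and~\ref{app:sheets}.

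\section{Problem description}\label{sec:problem}

We write $B[\xi]=\xi\cdot B\xi$. The letter $T$ always denotes a compact
metric space of parameters.

\subsection{Background: Stieltjes functions}

We call $K\in\cK$ a \emph{finite sum} if $M_\infty=0$ and $M$ has finite
support. Its \emph{strength} is $M([0,\infty))$.

\begin{lemma}\label{lem:class}
\begin{enumerate}
\item[(a)] If $K_k\in\cK$ converge pointwise on $(0,\infty)$, then they
  converge in $\cK$.
\item[(b)] Let $F_k,F:T\to\cK$, with $F$ continuous. If
  $F_k(t_k)(z)\to F(t)(z)$ for all $z>0$ whenever $t_k\to t$, then
  $F_k\to F$ uniformly on $T$.
\item[(c)] Finite sums are dense in $\cK$. If $\fa(K)<\infty$, then $K$ is a
  limit of finite sums of strength $M([0,\infty))$.
\item[(d)] $\cK_S$ is convex and compact.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $K(z)-I=\int_{[0,\infty]}\frac{z(1+\lambda)}{1+\lambda z}\dd\rho$ with
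$\rho=(1+\lambda)^{-1}M+M_\infty\delta_\infty$. The kernel is continuous on
$\Omega\times[0,\infty]$, and $\rho$ has total mass $K(1)-I$. By weak-$*$
compactness, every sequence with $K_k(1)$ bounded has a subsequence that
converges in $\cK$. The identity theorem now gives (a), and (b) follows from
(a) and the compactness of $T$. For (c), approximate $\rho$ weakly-$*$ by
measures with finite support in $[0,\infty)$. If $\fa(K)<\infty$, push $M$
forward instead under finite-valued functions that converge pointwise to the
identity. For (d), note that $|\cdot|_*$ is monotone and convex and that
\begin{equation}\label{eq:sup}
  \fa(K)=\sup_{z>0}\big|(K(z)-I)/z\big|_* .
\end{equation}
Hence $\fa$ is convex and lower semicontinuous, and $K(1)$ is bounded on
$\cK_S$.
\end{proof}

A \emph{model of order $n$} is a real symmetric matrix $\bA\ge0$ on
$\R^d\oplus\R^n$. Its response is defined for $z>0$ by
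\begin{equation}\label{eq:model}
  K_\bA(z)[\xi]=\min_{v\in\R^n}\big\{|\xi|^2+|v|^2+z\,\bA[(\xi,v)]\big\}.
\end{equation}

\begin{lemma}\label{lem:model}
The responses of the models with upper left $d\times d$ block $N$ are exactly
the finite sums of strength $N$.
\end{lemma}

\begin{proof}
After a rotation of $\R^n$ we have
$\bA[(\xi,v)]=N[\xi]+\sum_k(2v_k\,b_k\cdot\xi+\lambda_kv_k^2)$. Indices with
$\lambda_k=0$ have $b_k=0$ and can be dropped. Put $M_k=b_kb_k^T/\lambda_k$
and $M_0=N-\sum_kM_k$. Then $\bA\ge0$ is equivalent to $M_0\ge0$, and
minimization gives
\[
  K_\bA(z)=I+zN-\sum_k\frac{z^2\lambda_k}{1+\lambda_kz}M_k
  =I+zM_0+\sum_k\frac z{1+\lambda_kz}M_k .
\]
For the converse, split the atoms of $M$ in $(0,\infty)$ into matrices of
rank one and reverse the computation.
\end{proof}

\subsection{Responses of measures and the sum rule}

For $\xi\in\R^d$ let
$U_\xi=\{\xi\cdot y+\chi:\chi\in C^\infty_{\rm per}(Y;\R)\}$. For a finite
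measure $A$ on $Y$ with real positive semidefinite values, and for $z>0$, set
\begin{equation}\label{eq:var}
  K_A(z)[\xi]=\inf_{u\in U_\xi}
  \Big\{\int_Y|\nabla u|^2\dd y+z\int_Y\nabla u\cdot\mathrm dA\,\nabla u\Big\}.
\end{equation}
A bounded matrix field $A(y)$ is identified with the measure $A(y)\dd y$.

\begin{lemma}\label{lem:necessary}
The function $K_A$ extends to an element of $\cK$, and
$\fa(K_A)\le|A(Y)|_*$. If $\Sigma$ is admissible, then $K_{\Sigma,L}=K_A$ for
the measure $A=L^{-1}P\dd o$ on $\Sigma$. Consequently,
\begin{equation}\label{eq:sumrule}
  K_{\Sigma,L}\in\cK,\qquad \fa(K_{\Sigma,L})\le|\Sigma|/L .
\end{equation}
The map $\Phi\mapsto K_{\Phi(\hat\Sigma),L}$ is continuous on $\cD$.
\end{lemma}

\begin{proof}
Restrict $\chi$ in \eqref{eq:var} to the trigonometric polynomials of mean
zero and degree at most $k$, and choose a basis that is orthonormal for the
Dirichlet integral. The result is \eqref{eq:model} for a model with upper left
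block $A(Y)$. Let $k\to\infty$ and use Lemma~\ref{lem:model},
Lemma~\ref{lem:class}(a) and \eqref{eq:sup}. This proves the first claim.

Smooth functions are dense in $H$. Indeed, subtract from $\chi\in H$ a cut-off
extension of its trace that is constant along normals near $\Sigma$. The
difference has zero trace, and both parts can be smoothed. For $z>0$,
\eqref{eq:cell} is therefore the Euler--Lagrange equation of \eqref{eq:var}
with $A=P\dd o$, and $K_\Sigma(z)=K_A(z)$. For $z\in\Omega$, the form in
\eqref{eq:cell} is coercive on $H/\C$ after multiplication by
$e^{-\im\arg(z)/2}$. Thus $K_\Sigma$ is holomorphic and the identity extends to
$\Omega$. Rescaling $z$ gives the case $L>1$. Since $\tr P=d-1$ and $P\le I$,
we have $|\int_\Sigma P\dd o|_*=|\Sigma|$, and \eqref{eq:sumrule} follows.

Finally, composition with $\Psi\in\cD$ preserves $U_\xi$. If $\Psi$ is
$C^1$-close to the identity, the energy of $u$ for $\Psi(\Sigma)$ and that of
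$u\circ\Psi$ for $\Sigma$ differ by a factor
$1+O(\|\nabla\Psi-I\|_\infty)$. This gives the continuity.
\end{proof}

\subsection{Background: H-convergence}

For a bounded, uniformly positive definite symmetric field $B$ on $Y$, let
$B^{\rm hom}[\xi]=\inf_{u\in U_\xi}\int_YB[\nabla u]\dd y$. Thus
$K_A(z)=(I+zA)^{\rm hom}$ for bounded $A$ and $z>0$. We use the following
standard facts about sequences of such fields with common ellipticity bounds;
see \cite{MT} and \cite[Ch.~1]{Allaire}.
\begin{enumerate}
\item[(H1)] If $B_k$ H-converges to $B$, then $B_k^{\rm hom}\to B^{\rm hom}$.
\item[(H2)] H-convergence is local, and it is implied by convergence in
  $L^1$.
\item[(H3)] If $B$ is periodic, then $B(ky)$ H-converges to $B^{\rm hom}$.
\item[(H4)] Let $|e|=1$, and let $B(y,p)$ be $1$-periodic in $p\in\R$ and
  either continuous or independent of $y$. Then $B(y,k\,y\cdot e)$
  H-converges to the \emph{laminate with normal $e$},
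  \begin{equation}\label{eq:lam}
    B^{\rm lam}(y)[\xi]=\min\Big\{\int_0^1B(y,p)[\xi+g(p)e]\dd p:\
    \int_0^1g\dd p=0\Big\}.
  \end{equation}
\end{enumerate}
All geometries below are independent of $z$. By Lemma~\ref{lem:class}(a), the
limits given by (H1)--(H4) for each $z>0$ are then limits in $\cK$. Since
$\cK$ is a metric space, iterated limits can be replaced by diagonal
sequences.

\section{Realization of a prescribed response}\label{sec:realization}

A fine stack of parallel sheets acts like a bulk material $I+z\,aP$, where
$a$ is its area per unit volume. We first realize a response by bulk
materials, and then replace the bulk materials by one sheet.

\subsection{Laminate synthesis}

A \emph{sequential laminate of rank $n$} is obtained from a core material by
$n$ successive laminations, each time with one further homogeneous material.

\begin{theorem}\label{thm:laminate}
Let $\bA$ be a model of order $n$ with upper left block $N>0$. Then $K_\bA$ is
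the response of a sequential laminate of rank at most $n$ of materials
$I+z\mu N$, with numbers $\mu\ge0$ of volume average $1$. These numbers, the
normals and the volume fractions do not depend on $z$. Moreover, there are
bounded functions $a_k\ge0$ on $Y$ with $\int_Ya_k\dd y\to1$ and
$K_{a_kN}\to K_\bA$.
\end{theorem}

\begin{proof}
We use induction on $n$. For $n=0$ we have $K_\bA=I+zN$. Let $n\ge1$.

\emph{Step 1: choice of the outer layer.} For
$\kappa\in J:=[\lambda_{\min}(N),\lambda_{\max}(N)]$ put
$D_\kappa=\operatorname{diag}(N,\kappa I_n)>0$. Let $\mu(\kappa)$ be the
largest number with $\bA-\mu(\kappa)D_\kappa\ge0$. It is continuous in
$\kappa$ and lies in $[0,1]$. The space
$X_\kappa=\ker(\bA-\mu(\kappa)D_\kappa)$ is nontrivial. Consider on $X_\kappa$
the quadratic form
\[
  q_\kappa(x,w)=N[x]-\kappa|x|^2,\qquad x\in\R^d,\ w\in\R^n .
\]
Let $J_\pm$ be the set of $\kappa\in J$ for which $\pm q_\kappa\ge0$ at some
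unit vector of $X_\kappa$. These two sets are closed and cover $J$. Moreover,
$\lambda_{\min}(N)\in J_+$ and $\lambda_{\max}(N)\in J_-$. As $J$ is connected,
some $\kappa$ lies in both. For this $\kappa$ the form $q_\kappa$ is not
definite on $X_\kappa$, so it vanishes at some nonzero vector. With
$\mu=\mu(\kappa)$ we have found
\begin{equation}\label{eq:null}
  \bG:=\bA-\mu D_\kappa\ge0,\qquad \bG(x,w)=0,\qquad N[x]=\kappa|x|^2,
  \qquad (x,w)\ne0 .
\end{equation}
Put $B_0=I+z\mu N$ and $\beta=1+z\mu\kappa$. Then \eqref{eq:model} reads
\begin{equation}\label{eq:shift}
  K_\bA(z)[\xi]=B_0[\xi]+\min_v\big\{\beta|v|^2+z\,\bG[(\xi,v)]\big\}.
\end{equation}

\emph{Step 2: degenerate cases.} If $x=0$, the component of $v$ along $w$ does
not affect $\bG[(\xi,v)]$. The minimum is then attained in $w^\perp$. Hence
$\bA$ can be replaced by its compression to $\R^d\oplus w^\perp$, which has
order $n-1$. If $w=0$, then $0=\bG[(x,0)]=(1-\mu)N[x]$, so $\mu=1$. In this
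case $\bG[(\xi,0)]=0$ for all $\xi$, and $K_\bA=I+zN$.

\emph{Step 3: removal of the layer.} In the remaining case, scale $(x,w)$ so
that $e:=x$ is a unit vector. The third relation in \eqref{eq:null} says
precisely that $B_0[e]=\beta$. Define $\theta\in(0,1)$ by
$\theta/(1-\theta)=|w|^2$, and define a model of order $n-1$ on
$\R^d\oplus w^\perp$ by
\[
  \bA_1[(\eta,v')]=\mu N[\eta]+\mu\kappa|v'|^2
  +\theta^{-1}\bG[(\eta,\sqrt\theta\,v')] .
\]
Its upper left block is $\mu_1N$, where $\mu_1=\mu+(1-\mu)/\theta\ge1$. Its
response satisfies
\[
  \theta\,(K_{\bA_1}(z)-B_0)[\eta]
  =\min_{v'\in w^\perp}\big\{\beta\theta|v'|^2
  +z\,\bG[(\eta,\sqrt\theta\,v')]\big\}.
\]
In \eqref{eq:shift} write $v=\sqrt\theta\,v'-pw$ with $v'\in w^\perp$ and
$p\in\R$. Since $\bG(e,w)=0$, we have
$\bG[(\xi,v)]=\bG[(\xi+pe,\sqrt\theta\,v')]$. Therefore
\begin{align*}
  K_\bA(z)[\xi]
  &=B_0[\xi]+\min_p\Big\{\theta\,(K_{\bA_1}(z)-B_0)[\xi+pe]
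    +\frac\theta{1-\theta}\,p^2B_0[e]\Big\}\\
  &=\min_p\Big\{\theta K_{\bA_1}(z)[\xi+pe]
    +(1-\theta)B_0\Big[\xi-\frac{\theta p}{1-\theta}\,e\Big]\Big\}.
\end{align*}
By \eqref{eq:lam}, this is the laminate of $K_{\bA_1}(z)$ and $I+z\mu N$ with
normal $e$ and volume fractions $\theta$ and $1-\theta$. We also have
$\theta\mu_1+(1-\theta)\mu=1$. The induction hypothesis for $\bA_1$ gives the
first claim.

It also gives bounded $\tilde a_i\ge0$ with $\int\tilde a_i\to\mu_1$ and
$K_{\tilde a_iN}\to K_{\bA_1}$. Put $a(y)=\tilde a_i(jy)$ where the fractional
part of $k\,y\cdot e$ is less than $\theta$, and $a(y)=\mu$ elsewhere. Let
$j$, then $k$, then $i$ tend to infinity. By (H1)--(H4), a diagonal sequence
proves the second claim.
\end{proof}

All materials in the laminate are multiples of the same matrix $N$. This is
what makes the area bound sharp for $d=3$. Once $N$ is written as a positive
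combination of tangential projections, the same combination can be used at
every point of the cell.

\subsection{From laminates to deformed sheets}

The exact attainment results require approximations that depend continuously
on the target. We therefore work with families from now on.

\begin{definition}
Let $r\in\{1,d-1\}$. A \emph{cube family of rank $r$} is a family of fields
\[
  A_t=\sum_lc_l(t)\,\mathbf 1_{Q_l}R_l,\qquad t\in T .
\]
Here the $Q_l\subset Y^\circ$ are finitely many disjoint closed cubes of
arbitrary orientation, $R_l$ is the orthogonal projection onto the span of
$r$ edge directions of $Q_l$, and $c_l:T\to(0,\infty)$ is continuous. The
\emph{mass} of $A_t$ is $\sum_lc_l(t)\operatorname{vol}(Q_l)$.

A \emph{sheet family} is a family $\Sigma_t=\Phi_t(\hat\Sigma)$ for which
$t\mapsto\Phi_t\in\cD$ is continuous.
\end{definition}

\begin{proposition}\label{prop:cubes}
Let $t\mapsto K_t\in\cK$ be continuous on $T$, let $r\in\{1,d-1\}$, and let
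$\delta>0$. There is a cube family of rank $r$ with
$\dist(K_{A_t},K_t)<\delta$ for all $t$. If $r=d-1$ and
$\sup_t\fa(K_t)<S$, it can be chosen with mass less than $S$ for all $t$.
\end{proposition}

\begin{proposition}\label{prop:sheets}
All limits below are uniform in $t\in T$.
\begin{enumerate}
\item[(a)] For a cube family $A_t$ of rank $d-1$, there are sheet families
  $\Sigma_t^L$ such that $K_{\Sigma_t^L,L}\to K_{A_t}$ and $|\Sigma_t^L|/L$
  tends to the mass of $A_t$ as $L\to\infty$.
\item[(b)] Let $d=2$. For a sheet family $\Sigma_t$ and $L\ge1$, there are
  sheet families $\Sigma_t^k$ with $K_{\Sigma_t^k}\to K_{\Sigma_t,L}$ as
  $k\to\infty$.
\item[(c)] Let $d=3$. For a cube family $A_t$ of rank $1$, there are sheet
  families $\Sigma_t^k$ with $K_{\Sigma_t^k}\to K_{A_t}$ as $k\to\infty$.
\end{enumerate}
\end{proposition}

The proofs are in Appendices~\ref{app:cubes} and~\ref{app:sheets}. In (a) the
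sheet is folded into pleats inside each cube. In (b) a zigzag lowers the
conductance of a curve. In (c) the sheet is drawn out into one long thin
tube.

\begin{theorem}\label{thm:families}
Let $t\mapsto K_t\in\cK$ be continuous on $T$, and let $\delta>0$.
\begin{enumerate}
\item[(a)] There is a sheet family with $\dist(K_{\Sigma_t},K_t)<\delta$ for
  all $t$.
\item[(b)] If $\sup_t\fa(K_t)<S$, then for every sufficiently large $L$ there
  is a sheet family with $\dist(K_{\Sigma_t,L},K_t)<\delta$ and
  $|\Sigma_t|/L<S$ for all $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (b), combine Proposition~\ref{prop:cubes} for $r=d-1$ with
Proposition~\ref{prop:sheets}(a). For (a), use Proposition~\ref{prop:cubes}
with $r=1$. Follow it by parts (a) and (b) of Proposition~\ref{prop:sheets} if
$d=2$, and by part (c) if $d=3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
By \eqref{eq:sumrule} and Lemma~\ref{lem:class}, the two closures are contained
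in $\cK$ and $\cK_S$. For the reverse inclusions, apply
Theorem~\ref{thm:families} with $T$ a point. In case (b), first replace
$K\in\cK_S$ by $I+\kappa(K-I)$ with $\kappa<1$ close to $1$.
\end{proof}

\begin{remark}\label{rem:cell}
The cell size cannot in general be fixed in Theorem~\ref{thm:closure}(b). Let
$d=2$ and $L=1$, and let $\Sigma$ be connected with $|\Sigma|\le S\le1/8$.
Then $\Sigma$ lies in a disc of radius $S$. A test function that is constant
on this disc gives $K_\Sigma(z)\le(1+CS^2)I$ for all $z>0$. Hence the element
$(1+zS/2)I$ of $\cK_S$ is not a limit of such responses.
\end{remark}

\section{Exact targets and shape optimization}\label{sec:exact}

\subsection{Attainment with zero misfit}

\begin{proof}[Proof of Theorem~\ref{thm:several}]
Let $(\Sigma,L)$ attain $W$. By \eqref{eq:sumrule}, the response has
$M_\infty=0$ and a finite measure $M$, whose total mass $N$ satisfies
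$|N|_*\le|\Sigma|/L$. From $W_j=\int(s_j+\lambda)^{-1}\dd M$ we obtain
\begin{equation}\label{eq:gram}
  \Pi_{jk}=\int\frac{\mathrm dM(\lambda)}{(\bar s_j+\lambda)(s_k+\lambda)},
  \qquad
  \Pi'_{jk}=\int\frac{\lambda\dd M(\lambda)}{(\bar s_j+\lambda)(s_k+\lambda)} .
\end{equation}
Both are Gram matrices, hence positive semidefinite. With the block row
$G(\lambda)=\big(I,(s_1+\lambda)^{-1}I,\dots,(s_m+\lambda)^{-1}I\big)$ we also
have
\[
  \begin{pmatrix}N&V^*\\V&\Pi\end{pmatrix}=\int G^*\dd M\,G\ge0 .
\]
If $\Pi>0$, it follows that $N\ge V^*\Pi^{-1}V$. Taking real parts gives the
lower bound on $|\Sigma|/L$.

For the converse, let $\mathcal O$ be the open set of all $m$-tuples of
complex symmetric matrices with $\Pi>0$ and $\Pi'>0$. For $W\in\mathcal O$ put
\[
  F(s)=V^*(s\Pi+\Pi')^{-1}V,\qquad
  K_W(z)=I+\tfrac12\big(F(1/z)+F(1/z)^T\big).
\]
Diagonalizing $\Pi^{-1/2}\Pi'\Pi^{-1/2}$ gives
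$F(s)=\sum_iM_i/(s+\lambda_i)$, with $\lambda_i>0$ and Hermitian $M_i\ge0$
whose sum is $V^*\Pi^{-1}V$. Thus $K_W$ is a finite sum with atoms $\Re M_i$,
and $\fa(K_W)=|\Re(V^*\Pi^{-1}V)|_*$. Both $K_W$ and $\fa(K_W)$ are continuous
in $W$. By \eqref{eq:pick}, $s_k\Pi_{jk}+\Pi'_{jk}=\overline W_j$, so $V$ is the
$k$th block column of $s_k\Pi+\Pi'$. Hence $F(s_k)=V_k^*=W_k$, and
$K_W(z_k)=I+W_k$.

Fix $W^0\in\mathcal O$ and $S>\fa(K_{W^0})$. Let $T\subset\mathcal O$ be a
closed ball with center $W^0$ and radius $\varrho>0$ on which $\fa(K_W)<S$.
Theorem~\ref{thm:families}(b) provides $L$ and a sheet family $\Sigma_W$ with
$|\Sigma_W|/L<S$, such that
\[
  g(W):=\big(K_{\Sigma_W,L}(z_j)-I\big)_{j=1}^m
\]
satisfies $|g(W)-W|\le\varrho$ on $T$. The map $g$ is continuous by
Lemma~\ref{lem:necessary}. Hence $W\mapsto W^0+W-g(W)$ maps $T$ continuously
into itself, and it has a fixed point by Brouwer's theorem. At this point
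$g(W)=W^0$. Letting $S\downarrow\fa(K_{W^0})$ proves the formula for the
infimum. The same argument with Theorem~\ref{thm:families}(a) gives attainment
with $L=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $E$ be symmetric, and take $m=1$ and $W=E/\eps-I$. By \eqref{eq:drude},
\[
  \Pi=\frac{\omega_p\tau}{\eps^2\omega}\,E'',\qquad
  \Pi'=\frac{E'+\omega\tau E''}{\eps}-I .
\]
So \eqref{eq:cone} means $\Pi,\Pi'>0$, and $|\overline W\Pi^{-1}W|_*$ then
equals \eqref{eq:price}. Effective tensors are symmetric because
$K_\Sigma\in\cK$. In view of Theorem~\ref{thm:several}, it remains to show that
$\Pi$ and $\Pi'$ are strictly positive for every admissible sheet.

Suppose they are not. By \eqref{eq:gram}, there is then a real $\xi\ne0$ with
$M((0,\infty))[\xi]=0$. Hence $z\mapsto K_\Sigma(z)[\xi]$ is affine with
constant term $|\xi|^2$. Let $\chi\in H$ be the corrector for $\xi$ at $z=1$.
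For all $z>0$,
\[
  K_\Sigma(z)[\xi]\le|\xi|^2+\int_Y|\nabla\chi|^2\dd y
  +z\int_\Sigma|P\xi+\nabla_t\chi|^2\dd o ,
\]
with equality at $z=1$. The two affine functions therefore coincide, and
$\nabla\chi=0$. Since $\Sigma\subset Y^\circ$, we can test the cell problem with
a function that equals $\xi\cdot y$ near $\Sigma$. This gives $P\xi=0$ on
$\Sigma$. Now choose $\eta\ne0$ orthogonal to $\xi$. At a point where
$\eta\cdot y$ is maximal on $\Sigma$, we have $P\xi=\xi\ne0$, a contradiction.
\end{proof}

\subsection{Optimization over a frequency band}

\begin{corollary}\label{cor:band}
In the Drude setting, let $0<\omega_1<\omega_2<\infty$ and $0<S<\infty$, and
let $\eps^{\rm target}$ be square integrable on $[\omega_1,\omega_2]$. Put
\[
  \mathcal J(K)=\int_{\omega_1}^{\omega_2}
  \big\|\eps K(z(\omega))-\eps^{\rm target}(\omega)\big\|_{\rm Fr}^2\dd\omega .
\]
Then
\[
  \inf\big\{\mathcal J(K_{\Sigma,L}):\Sigma\text{ admissible},\ L\ge1,\
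  |\Sigma|/L\le S\big\}=\min_{K\in\cK_S}\mathcal J(K).
\]
The convex problem on the right has a unique minimizer, and the responses of
every minimizing sequence on the left converge to it. With $L=1$ and no area
constraint, the infimum is $\inf_\cK\mathcal J$.
\end{corollary}

\begin{proof}
The functional $\mathcal J$ is continuous and $\cK_S$ is compact and convex,
so the two identities follow from Theorem~\ref{thm:closure}. Two minimizers
agree on the band by strict convexity of the squared norm. By analyticity
they agree on $\Omega$. Compactness then gives the convergence.
\end{proof}

\subsection{Illustration: epsilon-near-zero targets}

By \eqref{eq:cone} and the Cauchy--Schwarz inequality, every admissible Drude
sheet satisfies
\begin{equation}\label{eq:enz}
  \big|\xi\cdot\eff(\omega)\xi\big|>\frac{\eps}{\sqrt{1+\omega^2\tau^2}}
  \qquad\text{for all real unit vectors }\xi .
\end{equation}
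The constant is sharp, in all directions at once. Indeed,
$\eps(1-\im\omega\tau)^{-1}I$ lies in the closure of the set \eqref{eq:cone}.

The three targets in \cite[\S4.2]{BMW} have $d=2$, $\eps=1$, $E_{xy}=0.05$ and
$E_{yy}=0.5+0.01\,\im$. Theorem~\ref{thm:one} decides each of them:
\begin{center}
\begin{tabular}{ll}
\hline
$E_{xx}$ & attained by a deformed circle\\
\hline
$0.5+0.01\,\im$ & if and only if $\omega\tau>55$\\
$0.25+0.005\,\im$ & if and only if $\omega\tau>100+\sqrt{2550}\approx150.5$\\
$0$ & for no value of $\omega\tau$\\
\hline
\end{tabular}
\end{center}
Every $\Phi\in\cD$ gives finite values to the two regularization terms in the
cost functional of \cite{BMW}. As their weights tend to zero, the infimum of
that cost over $\cD$ therefore tends to half the squared Frobenius distance
from the target to the convex set \eqref{eq:cone}.

\section{Conclusion and outlook}\label{sec:conclusion}

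Within the homogenized sheet model, positivity of the spectral measure is the
only constraint on limits of responses of a deformed sheet. When the cell size
is free, the sum rule \eqref{eq:sumrule} is the only constraint added by a
bound on the area per unit volume. These facts give explicit tests for targets
and global reference values for shape optimization.

\emph{Outlook.} Our sheets have many length scales, and we give no rate in
terms of curvature or feature size. We have not characterized the responses
when the cell size and the area are both fixed; Remark~\ref{rem:cell} shows
that the answer can be different. For two or more frequencies, exact
attainment of data with a singular Pick matrix is also left open.

\appendix

\section{Proof of Proposition~\ref{prop:cubes}}\label{app:cubes}

We consider finite sums $A=\sum_ia_i(y)R_i$, where the $a_i\ge0$ are bounded
and the $R_i$ are constant orthogonal projections of rank $r$. Their mass is
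$\sum_i\int_Ya_i\dd y$. Statements about the mass refer to the constrained
case, in which $r=d-1$ and we fix $S'$ with $\sup_t\fa(K_t)<S'<S$. Uniformity
in $t$ is always obtained from Lemma~\ref{lem:class}(b).

\emph{Step 1: one target.} We show that each $K_t$ is a limit of responses of
such fields, with mass less than $S$. By Lemma~\ref{lem:class}(c), we may
replace $K_t$ by a finite sum whose strength $N_0$ satisfies $|N_0|_*<S'$. In
the unconstrained case we choose $S'$ accordingly. Let $n_i$ and $e_i$ be the
eigenvalues and orthonormal eigenvectors of $N_0$. The inequality
$|N_0|_*<S'$ says that $S'-n_i>0$ and $\sum_j(S'-n_j)>S'$. Hence
\[
  \alpha_i:=\frac{S'(S'-n_i)}{\sum_j(S'-n_j)}\in(0,S'-n_i),
  \qquad \sum_i\alpha_i=S' .
\]
The matrix $N=\sum_i\alpha_i(I-e_ie_i^T)$ has the eigenvalues
$S'-\alpha_i>n_i$, so $N>N_0\ge0$. Add the term
$\frac z{1+\lambda z}(N-N_0)$ to the finite sum. This term tends to zero as
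$\lambda\to\infty$, and the new strength is $N$. By Lemma~\ref{lem:model} and
Theorem~\ref{thm:laminate}, the new sum is a limit of responses of fields
\[
  a_kN=\sum_i\alpha_ia_k(y)\,(I-e_ie_i^T),
\]
whose masses tend to $S'$. If $d=3$ and $r=1$, expand $N$ in the projections
$e_ie_i^T$ instead.

\emph{Step 2: continuous dependence on $t$.} Let $\eta>0$. Choose a finite
continuous partition of unity $(\theta_j)$ on $T$ with supports of diameter at
most $\eta$, and points $t_j\in\operatorname{supp}\theta_j$. Step 1 gives fields
$A^j$ of mass less than $S$ with $\dist(K_{A^j},K_{t_j})<\eta$. Divide $[0,1]$
into consecutive intervals $I_j(t)$ of lengths $\theta_j(t)$, and put
\[
  A_{t,k}(y)=A^j(ky)\qquad\text{for }y_1\in I_j(t).
\]
Let $k\to\infty$, with parameters converging to $t$. By (H2) and (H3), the
coefficients H-converge to the field that equals $K_{A^j}(z)$ for
$y_1\in I_j(t)$. Call its homogenized tensor $K_t^\eta(z)$. It is continuous in
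$t$ by (H1) and (H2), and $K_{A_{t,k}}\to K_t^\eta$ uniformly in $t$.

For fixed $z>0$, all matrices $K_{A^j}(z)$ with $\theta_j(t)>0$ lie between
$(1\pm o(1))K_t(z)$ as $\eta\to0$, uniformly in $t$. By monotonicity the same
holds for $K^\eta_t(z)$. The mass of $A_{t,k}$ converges uniformly to a convex
combination of the masses of the $A^j$. We fix $\eta$ small and then $k$
large.

The resulting coefficients $a_i(t,\cdot)$ are uniformly bounded and depend
continuously on $t$ in $L^1(Y)$. Periodic mollification in $y$ preserves the
mass. By (H1) and (H2), it changes the responses arbitrarily little. We may
thus assume that $A_t=\sum_ia_i(t,y)R_i$, with $a_i$ continuous on
$T\times Y$.

\emph{Step 3: separation of the orientations.} Fix an index $i$ and a unit
vector $e$ with $R_ie=0$. Put $A'=\sum_{j\ne i}a_jR_j$. Choose continuous
$1$-periodic functions $\phi\ge0$ and $0\le\psi\le1$ with
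\[
  \phi\psi=0,\qquad \int_0^1\phi=1,\qquad \int_0^1\psi\ge1-\eta .
\]
On the cube $Y$, replace $A_t$ by
$\phi(k\,y\cdot e)\,a_iR_i+\psi(k\,y\cdot e)A'$. As $k\to\infty$, the mass
converges uniformly to at most its former value. Since $R_ie=0$, the H-limit
\eqref{eq:lam} is
\[
  B^{\rm lam}[\xi]=z\,a_iR_i[\xi]
  +\min_{\int g=0}\int_0^1\big(I+z\psi(p)A'\big)[\xi+g(p)e]\dd p .
\]
The minimum lies between the forms of the harmonic and the arithmetic mean of
$I+z\psi(p)A'$. Both means tend to $I+zA'$ as $\eta\to0$, uniformly in $(t,y)$.
The convergence of the responses as $k\to\infty$ is uniform in $t$, because the
$a_j$ are uniformly continuous. So for small $\eta$ and large $k$ the responses
change arbitrarily little, and the mass stays below $S$.

Perform this replacement once for each $i$. Afterwards the open sets
\[
  O_i=\{y\in Y^\circ:a_i(t,y)>0\text{ for some }t\}
\]
are pairwise disjoint.

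\emph{Step 4: cubes.} Fill each $O_i$, up to a set of measure $\eta$, with
finitely many disjoint closed cubes $Q_l$ of diameter at most $\eta$, whose
edges are eigenvectors of $R_i$. For such a cube with center $y_l$, use the
projection $R_i$ and the coefficient $c_l(t)=a_i(t,y_l)+\eta$. As $\eta\to0$,
these cube families converge to $A_t$ boundedly and in $L^1$, uniformly in
$t$. Their masses converge, and so do their responses by (H1) and (H2).
\qed

\section{Proof of Proposition~\ref{prop:sheets}}\label{app:sheets}

We use two known results. The first is the \emph{disc theorem}
\cite{Palais}, \cite[Ch.~8]{Hirsch}. Let $Z$ be a disjoint union of finitely
many compact convex bodies in $\R^d$, $d\ge2$. If $G,G':Z\to Y^\circ$ are
orientation preserving smooth embeddings, then $\Psi\circ G=G'$ for some
$\Psi\in\cD$.

The second is a trace inequality. Say that a measure $\mu$ has \emph{growth
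$C_0$} if it gives mass at most $C_0\varrho^{d-1}$ to every ball of radius
$\varrho$. Then $\int|f|\dd\mu\le C\|\nabla f\|_{L^1}$ for
$f\in C_c^1(\R^d)$, with $C$ depending only on $C_0$ and $d$
\cite[\S1.4]{Mazya}. Applying this to the square of an extension of $f$ gives
\begin{equation}\label{eq:trace}
  \int_Yf^2\dd\mu\le C\|f\|_{L^2(Y)}\|f\|_{H^1(Y)}
  \qquad\text{for }f\in C^1(Y).
\end{equation}

\begin{lemma}\label{lem:flat}
Let $A\ge0$ be a bounded field that vanishes almost everywhere outside an open
set $O\subset Y^\circ$. Let $A_k\ge0$ be measures that converge weakly-$*$ to
$A\dd y$, and suppose that the measures $\tr A_k$ have a common growth $C_0$.
Suppose also that on each open set compactly contained in $O$ we have
$\Div A_k=0$ for large $k$. Then $K_{A_k}\to K_A$.
\end{lemma}

\begin{proof}
Fix $z>0$ and $\xi$. Fixed test functions in \eqref{eq:var} give
$\limsup K_{A_k}(z)[\xi]\le K_A(z)[\xi]$.

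For the lower bound, take almost minimizers $u_k\in U_\xi$ of mean zero. Along
a subsequence that realizes the lower limit, $u_k\to u$ weakly in $H^1$ and
strongly in $L^2$. For smooth $\tilde u$, \eqref{eq:trace} gives
\begin{equation}\label{eq:close}
  \limsup_k\int|u_k-\tilde u|^2\dd(\tr A_k)
  \le C\,(1+\|\tilde u\|_{H^1})\,\|u-\tilde u\|_{L^2}.
\end{equation}
Let $g\in C_c^\infty(O;\R^d)$. For large $k$, testing $\Div A_k=0$ with $u_kg$
gives the first equality in
\[
  \int\nabla u_k\cdot\mathrm dA_k\,g=-\int u_k\,\nabla g:\mathrm dA_k
  \ \longrightarrow\ -\int u\,\nabla g:A\dd y=\int\nabla u\cdot Ag\dd y .
\]
The limit follows from \eqref{eq:close} on letting $\tilde u\to u$ in $H^1$.
The last equality holds because $\Div A=0$ in $O$. Since $A_k\ge0$, we conclude
that
\[
  \liminf_k\int\nabla u_k\cdot\mathrm dA_k\,\nabla u_k
  \ge\int\big(2\nabla u\cdot Ag-A[g]\big)\dd y .
\]
Let $g\to\nabla u$ in $L^2(O)$, and use the weak lower semicontinuity of the
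Dirichlet integral. As $A$ is bounded, $u$ is a valid competitor for
$K_A(z)[\xi]$. This proves the lower bound.
\end{proof}

Let $\zeta$ be the $2$-periodic function with $\zeta(p)=2|p|-1$ for
$|p|\le1$. Let $\zeta_k$ be its convolution with an even mollifier of radius
$1/k$. Then $|\zeta_k|\le1$ and $|\zeta_k'|\le2$. Outside the
$1/k$-neighborhood of the integers we have $\zeta_k=\zeta$, and inside it
$|\zeta_k|\ge1-4/k$.

By Lemma~\ref{lem:class}(b), it suffices in each part to prove convergence for
fixed $z>0$ and $\xi$ along a convergent sequence of parameters.

\begin{proof}[Proof of part (a)]
In each cube $Q=Q_l$, choose positively oriented Cartesian coordinates
$x=(x_1,x')$ with $Q=[-h,h]^d$ and $R_l=I-e_de_d^T$. Choose equally many
disjoint, positively oriented closed coordinate cubes in which $\hat\Sigma$ is
the set $\{x_1=0\}$. By the disc theorem, there is an admissible sheet
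$\Sigma^0$, independent of $t$ and $L$, that meets every $Q_l$ exactly in
$\{x_1=0\}$.

For large $L$ put $h_L=h-L^{-1/2}$. Choose
$b_L\in C_c^\infty((-h,h)^{d-1})$ with $0\le b_L\le h_L$, with $b_L=h_L$ on
$[-h_L,h_L]^{d-1}$, and with $|\nabla b_L|\le CL^{1/2}$. Replace
$\Sigma^0\cap Q$ by the graph
\[
  x_1=f(x'):=b_L(x')\,\zeta_L\big(L\,c_l(t)\,x_d\big).
\]
This graph is the image of $\{x_1=0\}$ under the time-one map of the vector
field $f(x')\beta(x_1)e_1$, where $\beta\in C_c^\infty(-h,h)$ equals $1$ on
$[-h_L,h_L]$. We thus obtain a sheet family $\Sigma_t^L$.

Let $L\to\infty$ and $t_L\to t$, and let $A^L$ be the measure $L^{-1}P\dd o$ on
$\Sigma_{t_L}^L$. Its part outside the cubes has mass $O(1/L)$. In $Q$ we have
\[
  L^{-1}\nabla f=c_l(t_L)\,b_L\,\zeta_L'\big(Lc_l(t_L)x_d\big)\,e_d+O(L^{-1/2}).
\]
Hence, as functions of $x'$, we have $L^{-1}\sqrt{1+|\nabla f|^2}\to2hc_l(t)$
and $P\to R_l$, boundedly and in measure. The values of $\zeta$ are uniformly
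distributed on $[-1,1]$. Therefore, for continuous $\varphi$,
\[
  \int_Q\varphi\dd A^L\ \longrightarrow\
  2hc_l(t)R_l\int_{[-h,h]^{d-1}}\frac12\int_{-1}^1\varphi(hp,x')\dd p\dd x'
  =c_l(t)R_l\int_Q\varphi\dd x .
\]
So $A^L$ converges weakly-$*$ to $A_t\dd y$. Taking traces gives the
convergence of the areas.

The graphs have Lipschitz constants $O(L)$, so the measures $\tr A^L$ have a
common growth. The curved parts of the graphs approach $\partial Q$. Thus, in
any open set compactly contained in the interior of $Q$, the sheet is flat for
large $L$, and $\Div A^L=0$ there. Lemma~\ref{lem:flat}, with $O$ the union of
the open cubes, completes the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
We treat each component of the curve in the same way. Parametrize a component
of $\hat\Sigma$ regularly by $p\in\R/2\mathbb Z$. Let $\gamma_t$ be its image
under $\Phi_t$, with unit normal $\nu_t$. Put
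\[
  \gamma_{t,k}(p)=\gamma_t(p)
  +\frac{\sqrt{L^2-1}}{2k}\,|\gamma_t'(p)|\,\zeta_k(kp)\,\nu_t(p).
\]
Since $T$ is compact, the curves $\Sigma_t$ have tubular neighborhoods of a
common width. The new curves are normal graphs of height $O(1/k)$. For large
$k$, a flow along the normals as in part (a) shows that they form a sheet
family $\Sigma_t^k$.

Let $t_k\to t$, and write $\gamma_k=\gamma_{t_k,k}$ and $\gamma=\gamma_t$. Then
\begin{equation}\label{eq:speed}
  \gamma_k'=\gamma'+\tfrac12\sqrt{L^2-1}\,|\gamma'|\,\zeta_k'(kp)\,\nu_t+o(1)
\end{equation}
uniformly in $p$. So $|\gamma_k'|$ is bounded above and away from zero, and it
tends to $L|\gamma'|$ in measure. The surface energy of a function $u$ on this
component is $\int|(u\circ\gamma_k)'|^2/|\gamma_k'|\dd p$.

For the upper bound, it suffices to consider $u\in U_\xi$ with
$\partial_\nu u=0$ on $\Sigma_t$. Indeed, the normal derivative can be removed
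in a thin layer, without changing the trace and with an arbitrarily small
change in $H^1$. For such $u$, \eqref{eq:speed} gives
$(u\circ\gamma_k)'\to(u\circ\gamma)'$ uniformly. The surface energies therefore
tend to $L^{-1}\int_{\Sigma_t}|\nabla_tu|^2\dd o$.

For the lower bound, take almost minimizers $u_k\to u$ as in
Lemma~\ref{lem:flat}. The images of $\mathrm dp$ under $\gamma_k$ have a common
growth. This is because the nearest point projection onto $\Sigma_{t_k}$ is
uniformly Lipschitz near that curve and maps $\gamma_k(p)$ to
$\gamma_{t_k}(p)$. Hence \eqref{eq:close} holds for these measures, and
$u_k\circ\gamma_k$ converges in $L^2$ to the trace $u\circ\gamma$. The
derivatives are bounded in $L^2$, so they converge weakly. It follows that
$u-\xi\cdot y\in H$ and
\[
  |\gamma_k'|^{-1/2}(u_k\circ\gamma_k)'\rightharpoonup
  (L|\gamma'|)^{-1/2}(u\circ\gamma)'\qquad\text{in }L^2 .
\]
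Weak lower semicontinuity gives
$\liminf K_{\Sigma_{t_k}^k}(z)[\xi]\ge K_{\Sigma_t,L}(z)[\xi]$.
\end{proof}

\begin{proof}[Proof of part (c)]
In each cube, choose coordinates with $Q_l=[-h,h]^3$ and $R_l=e_1e_1^T$. Divide
the cross section into $k^2$ equal squares. If $x'$ is the center of such a
square, call $[-h,h]\times\{x'\}$ an \emph{axis}. Call the closed solid
cylinder of radius $h/(2k)$ around it a \emph{sleeve}. The sleeves are pairwise
disjoint.

\emph{Step 1: a thread through all sleeves.} We claim that there are an
admissible sheet $\Sigma^{0,k}$ of area at most $1/k$ and a number
$0<\varrho_0<k^{-3}$, such that $\Sigma^{0,k}$ meets each sleeve exactly in the
coaxial cylinder of radius $\varrho_0$.

Shrink $\hat\Sigma$ into a small ball at the center of $Y$. Near a point where
$y_1$ is maximal, the sheet is a graph with nothing above it. Pull a short
finger out of this graph, with an exactly cylindrical section beyond the rest
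of the sheet. In suitable positively oriented affine coordinates $(p,v)$, the
resulting admissible sheet $\tilde\Sigma$ lies in a solid cylinder
\[
  Z=[p_0,p_1]\times\{|v|\le R\}\subset Y^\circ,\qquad p_0<0,\quad p_1>1,
\]
and it meets $\{0\le p\le1\}$ exactly in $[0,1]\times\{|v|=1\}$.

Since $d=3$, there is a smooth embedded arc $\gamma:[p_0,p_1]\to Y^\circ$ that
runs through all axes, each slightly prolonged, while $0<p<1$, and that
otherwise avoids the sleeves. Let $n_1,n_2$ be a smooth, positively oriented
orthonormal frame normal to $\gamma$. For small $\varrho_0$, the map
\[
  G'(p,v)=\gamma(p)+\varrho_0\big(v_1n_1(p)+v_2n_2(p)\big)
\]
is an orientation preserving embedding of $Z$. By the disc theorem,
$\Sigma^{0,k}=G'(\tilde\Sigma)$ is admissible. It meets the sleeves as claimed.
Two of the three columns of $\nabla G'$ are $O(\varrho_0)$, so its area is
$O(\varrho_0)$ for fixed $k$. This proves the claim.

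\emph{Step 2: inflation.} Define $\varrho_l(t)$ by
$2\pi\varrho_l(t)=c_l(t)(2h/k)^2$. There is a constant $C_1$ such that
$\varrho_0<\varrho_l(t)\le C_1k^{-2}$ for large $k$. Choose
$b_k\in C_c^\infty((-h,h);[0,1])$ with $b_k=1$ for $|x_1|\le h-1/k$ and
$|b_k'|\le Ck$. In each sleeve, replace the thread by the surface of revolution
of radius
\[
  \varrho_0+\big(\varrho_l(t)-\varrho_0\big)\,b_k(x_1).
\]
This is achieved by a radial flow inside the sleeve, so it yields a sheet
family $\Sigma_t^k$. Call the parts with $|x_1|\le h-1/k$ the \emph{tubes}. The
rest of the sheet has area $O(1/k)$.

\emph{Step 3: lower bound.} Let $t_k\to t$. Let $A^k$ be the measure that equals
$R_l\dd o$ on the tubes of $\Sigma_{t_k}^k$ in $Q_l$ and vanishes elsewhere.
The axial direction is tangential, so $A^k\le P\dd o$. By the choice of
$\varrho_l$, the measures $A^k$ converge weakly-$*$ to $A_t\dd y$. They are
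divergence free away from the ends of the tubes.

A ball of radius $\varrho\le1/k$ meets a bounded number of tubes, each in an
area $O(\varrho^2)$. A ball of radius $\varrho\ge1/k$ meets $O(k^2\varrho^2)$
tubes, each in an area $O(k^{-2})$. The measures $\tr A^k$ thus have a common
growth, and Lemma~\ref{lem:flat} gives
\[
  \liminf_kK_{\Sigma_{t_k}^k}(z)[\xi]\ge\lim_kK_{A^k}(z)[\xi]=K_{A_t}(z)[\xi].
\]

\emph{Step 4: upper bound.} For large $k$, the neighborhoods of radius
$2C_1k^{-2}$ of the axes are disjoint and lie in $Y^\circ$. On each of them,
let $\pi$ be the nearest point projection onto the axis. Fix a smooth cutoff
$\psi$ with $\psi=1$ on $[0,1]$ and $\psi=0$ on $[2,\infty)$. Put
\[
  \pi_k(y)=y+\psi\big(k^2|y-\pi(y)|/C_1\big)\,\big(\pi(y)-y\big)
\]
in these neighborhoods, and $\pi_k(y)=y$ elsewhere. The maps $\pi_k$ are
uniformly Lipschitz. They differ from the identity on a set of volume
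$O(k^{-2})$.

For $u\in U_\xi$, the function $u_k=u\circ\pi_k$ is Lipschitz, so
$u_k-\xi\cdot y\in H$. Its Dirichlet integral tends to that of $u$. On the tube
around the axis through $x'$ we have $u_k=u(x_1,x')$, and therefore
$|\nabla_tu_k|=|\partial_1u(x_1,x')|$. The rest of the sheet contributes
$O(1/k)$ to the energy. The surface energies thus tend to
$\int_YA_t[\nabla u]\dd y$. Taking the infimum over $u$ gives
$\limsup_kK_{\Sigma_{t_k}^k}(z)[\xi]\le K_{A_t}(z)[\xi]$.
\end{proof}

\end{document}
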